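# Recursive Surrogate-Knapsack Cuts for Zero-One and Multiple Choice Knapsack Polytopes: A Rank Bound Linear in the Largest Coefficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Glover, Sherali and Lee showed that a single surrogate-knapsack (S-K) cut reproduces a sequentially lifted cover facet, provided that certain multipliers are positive and that all lifting coefficients but the last are at most 1. We extend this theorem to arbitrary coefficients by allowing earlier cuts to be surrogated again. Every valid inequality with coefficients in $\{0,\dots,K\}$ and an integer right-hand side is obtained within $\max\{1,4K-4\}$ rounds, regardless of the number of variables and of the weights. This holds for a single zero-one knapsack constraint, with or without disjoint multiple choice constraints. As a consequence, a recursive form of the sequential S-K process attains every sequentially lifted minimal cover facet. The bound is best possible within a factor of four, since some such facets need exactly $K$ rounds. Without multiple choice constraints, we obtain the sharp bound $K$ when $K=2$, and for a class of lifted covers that includes those of Balas.

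**Keywords:** surrogate-knapsack cuts, Chvátal rank, knapsack polytope, multiple choice constraints, sequential lifting

## 1. Introduction

Let $N=\{1,\dots,n\}$ be partitioned into sets $N_i$, $i\in M$. Given positive integers $a_j$, $j\in N$, and an integer $a_0\ge0$, define

$$P\equiv\Big\{x\ge 0:\ \sum_{j\in N}a_jx_j\le a_0,\quad \sum_{j\in N_i}x_j\le1\ \ \forall i\in M\Big\}.\tag{1}$$

The convex hull of the integer points of $P$ is the multiple choice knapsack polytope GUBKP. When every $N_i$ is a singleton, it is the zero-one knapsack polytope KP. Whenever we speak of facets or covers, we assume that $a_j\le a_0$ for all $j$.

The classical way to obtain facets of KP is to lift minimal cover inequalities [1, 2, 16]. A second source of cuts is to combine the constraints of (1) with nonnegative multipliers and round down. Dietrich and Escudero [8] derived cover and clique inequalities in this way. Glover, Sherali and Lee [14] called such cuts surrogate-knapsack (S-K) cuts, and Maggiorano et al. [15] recently gave an exact pseudopolynomial separation method for them. Theorem 1 of [14] connects the two approaches. It states that maximizing the coefficients of an S-K cut one at a time, starting from a minimal cover, gives a facet under two conditions: every coefficient except the last is at most 1, and at each stage the bound on the new variable has a positive multiplier.

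For other facets, one must ask how many rounds of surrogating and rounding are needed. This number is the Chvátal rank [5]. For general polytopes in the unit cube, Eisenbrand and Schulz [11] bound the rank of an integral inequality $\pi x\le\beta$ by $n+\|\pi\|_1$. Del Pia [7] has proved a bound of $O(n^2)$, matching the lower bound of Rothvoß and Sanità [17]. The bounds of Benchetrit et al. [3] and Eisenbrand et al. [10] use other parameters, such as the dimension of infeasible faces of the cube or the largest coordinate sum. For KP, these also grow with $n$. One can remove $n$ by aggregating variables that have equal coefficients and applying the fixed-dimension bound of Cook et al. [6], but the resulting bound is at least exponential in the largest coefficient. In the other direction, Faenza et al. [12] showed that no fixed number of rounds suffices for all knapsack constraints.

We show that the worst-case rank is linear in the largest coefficient of the inequality. Put

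$$\rho(K)\equiv\max\{1,\,4K-4\}.$$

Our main result is that every integral valid inequality for GUBKP with coefficients in $\{0,\dots,K\}$ has rank at most $\rho(K)$. The inequality need not arise from a cover or define a facet.

Section 2 collects the facts about rank that we use, and Section 3 proves the main result. Section 4 applies it to sequential lifting and recovers Theorem 1 of [14] from the case $K=1$. Section 5 gives explicit derivations with at most $K$ cuts in two special cases. Section 6 exhibits lifted cover facets of rank exactly $K$, and Section 7 states what remains open.

## 2. Recursive surrogate-knapsack cuts

For a rational polytope $R$, let $R'$ consist of the points of $R$ that satisfy

$$cx\le\lfloor\max\{cy:y\in R\}\rfloor$$

for every integer vector $c$, with $\emptyset'=\emptyset$. Put $R^{(0)}=R$ and $R^{(k)}=(R^{(k-1)})'$. By linear programming duality, $P'$ results from adding all S-K cuts to $P$. Likewise, $P^{(k)}$ results from surrogating and rounding the constraints of $P^{(k-1)}$. The *rank* of an inequality is the least $k$ for which it holds on $P^{(k)}$. Thus an integral inequality $\pi x\le\beta$ has rank at most $k$ whenever $\pi x<\beta+1$ on $P^{(k-1)}$.

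We use the following standard facts [18, Chapter 23]. Each $R^{(k)}$ is a rational polytope having the same integer points as $R$. The operation preserves inclusion. Finally,

$$F^{(k)}=F\cap R^{(k)}\quad\text{for every face $F$ of $R$.}\tag{2}$$

The next lemma is a form of the face argument used in [6, 11]. Note that only one of the two faces is charged an extra round.

**Lemma 1.** *Let $R$ be a rational polytope in a unit cube, and let $R_0$ and $R_1$ be its faces $x_j=0$ and $x_j=1$. Suppose that*

$$\pi x\le\ell\ \text{ on }R^{(k)},\qquad \pi x<\ell\ \text{ on }R_1^{(k)},\qquad \pi x<\ell\ \text{ on }R_0^{(k+1)}.$$

*Then $\pi x<\ell$ on $R^{(k+1)}$.*

**Proof:** The set $F=R^{(k)}\cap\{\pi x=\ell\}$ is a possibly empty face of $R^{(k)}$. By (2) and the second hypothesis, $x_j<1$ on $F$. Hence $x_j=0$ on $F'=F\cap R^{(k+1)}$. By (2) again, this set lies in $R_0^{(k+1)}$, so it is empty by the third hypothesis. □

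## 3. A bound on the number of rounds

**Theorem 1.** *Let $\pi x\le\beta$ be valid for GUBKP, where $K\ge1$ and $\beta$ are integers and $\pi\in\{0,\dots,K\}^n$. Then $\pi x<\beta+1$ on $P^{(\rho(K)-1)}$. In particular, the inequality has rank at most $\rho(K)$.*

The proof assigns an integer between $0$ and $2K-2$ to each face obtained by fixing variables. We show that either one cut settles the face, or some variable lowers this integer when it is fixed at one. Lemma 1 then converts the branching into rounds of cuts. The accounting resembles the rank of a decision tree [9].

We begin with two normalizations. First, add to each $N_i$ a slack index $j$ with $a_j=\pi_j=0$, so that the multiple choice constraints become equations. Each slack is an integral affine function of the original variables, so this does not affect the closures. Until the end of the proof, $N$ and $N_i$ include the slacks.

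Second, for each $j\in N_i$, replace $a_j$ by

$$\min\{a_l:l\in N_i,\ \pi_l\ge\pi_j\}.$$

This can only enlarge $P$. Given a point of the enlarged polytope, transfer each $x_j$ to an index attaining the minimum. The result is a point of the original polytope with no smaller value of $\pi x$, and it is integral if the given point is. Thus the inequality remains valid and $\max\{\pi x:x\in P\}$ is unchanged. It suffices to treat the enlarged polytope, for which

$$j,l\in N_i,\quad \pi_j<\pi_l\quad\Longrightarrow\quad a_j\le a_l.\tag{3}$$

Call $S\subseteq N$ a *restriction* if $S_i\equiv S\cap N_i$ is nonempty for every $i$. Define

$$Q_S=\Big\{x\ge0:\ \sum_{j\in S_i}x_j=1\ \ \forall i\in M,\quad x_j=0\ \ \forall j\notin S\Big\},\qquad P_S=Q_S\cap\{ax\le a_0\}.$$

Then $Q_S$ is a product of simplices and $P_S$ is a face of $P$. Let $X_S$ be the set of vertices of $Q_S$. Each of them selects one index from every $S_i$.

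A *step* of $S$ is a pair $(j,l)$ of indices in the same $S_i$ with $\pi_j<\pi_l$. Its *length* is $\pi_l-\pi_j\in\{1,\dots,K\}$, and its *slope* is $(a_l-a_j)/(\pi_l-\pi_j)$. If $S$ has a step, let $\theta(S)$ be the least slope, which is nonnegative by (3).

**Lemma 2.** *If $S$ has a step and $y\in P_S$, then some $x\in X_S$ satisfies*

$$0\le\pi y-\pi x<K\qquad\text{and}\qquad ax+\theta(S)(\pi y-\pi x)\le a_0.$$

*In particular, $x$ is feasible and $\pi y<\beta+K$.*

**Proof:** Let $z$ be a vertex of $\{z\in Q_S:\pi z=\pi y\}$ that minimizes $az$. Then $az\le ay\le a_0$. If $z\in X_S$, take $x=z$. Otherwise, $z$ lies in the relative interior of an edge of $Q_S$ on which $\pi$ is not constant. The endpoints of this edge differ by a step. Let $x$ be the endpoint with the smaller value of $\pi$. Then $0<\pi y-\pi x<K$ and $az-ax\ge\theta(S)(\pi y-\pi x)$. □

Suppose that $S$ has a step, and let $g(S)$ be the greatest common divisor of the lengths of its steps. The values $\pi x$, $x\in X_S$, lie in one residue class modulo $g(S)$. Let $\gamma(S)$ be the least integer of this class that exceeds $\beta$. We call $S$ *open* if it has a step and some $y\in P_S$ satisfies $\pi y\ge\gamma(S)$. All other restrictions are *closed*.

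**Lemma 3.** *If $S$ is closed, then $\pi x\le\beta$ on $P_S'$.*

**Proof:** We may assume that $P_S\neq\emptyset$. If $S$ has no step, then $\pi$ is constant on $Q_S$. A vertex of $Q_S$ of least weight is feasible, so this constant is at most $\beta$.

Otherwise, fix $x^0\in X_S$, selecting $j(i)\in S_i$ for each $i$. On $Q_S$ we have

$$\sum_{i\in M}\sum_{j\in S_i}\frac{\pi_j-\pi_{j(i)}}{g(S)}\,x_j=\frac{\pi x-\pi x^0}{g(S)}.$$

The left-hand side has integer coefficients. On $P_S$, it is less than the integer $(\gamma(S)-\pi x^0)/g(S)$. One rounding therefore gives $\pi x\le\gamma(S)-g(S)\le\beta$. □

Now let $S$ be open. Call $x\in X_S$ *good for $S$* if

$$\pi x\le\gamma(S)\qquad\text{and}\qquad ax+\theta(S)\big(\gamma(S)-\pi x\big)\le a_0.\tag{4}$$

In words, $x$ has enough unused capacity to reach the value $\gamma(S)$ at the cheapest slope. A good point is feasible, and hence satisfies $\pi x\le\beta$. Define

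$$V(S)=\{\pi x:\ x\text{ is good for }S,\ \ \pi x\ge\beta-2K+3\},\qquad \varphi(S)=|V(S)|.$$

For closed $S$, put $\varphi(S)=0$. In all cases,

$$0\le\varphi(S)\le2K-2.\tag{5}$$

For $j\in S_i$, let $S[j]$ be the restriction obtained by replacing $S_i$ with $\{j\}$.

**Lemma 4.** *Let $S$ be open. Then:*

(a) *$\varphi(S)\ge1$.*

(b) *$\varphi(T)\le\varphi(S)$ for every restriction $T\subseteq S$.*

(c) *There are $i\in M$ with $|S_i|\ge2$ and $j\in S_i$ such that $\varphi(S[j])<\varphi(S)$.*

**Proof:** Write $\theta,g,\gamma$ for $\theta(S),g(S),\gamma(S)$.

(a) Take $y\in P_S$ with $\pi y\ge\gamma$, and let $x$ be given by Lemma 2. Since $\pi x\le\beta<\gamma\le\pi y$, the point $x$ is good. Moreover,

$$\pi x\ge\gamma-K+1\ge\beta-K+2\ge\beta-2K+3.$$

(b) We may assume that $T$ is open. Every step of $T$ is a step of $S$, so $\theta(T)\ge\theta$ and $g$ divides $g(T)$. Since $X_T\subseteq X_S$, the residue class of $T$ is contained in that of $S$, and so $\gamma(T)\ge\gamma$. If $x$ is good for $T$, then $\pi x\le\beta<\gamma$ and

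$$ax+\theta(\gamma-\pi x)\le ax+\theta(T)(\gamma(T)-\pi x)\le a_0.$$

Hence $x$ is good for $S$, and $V(T)\subseteq V(S)$.

(c) Suppose not. By (a) and the proof of (b), whenever $j\in S_i$ and $|S_i|\ge2$, the restriction $S[j]$ is open and $V(S[j])=V(S)$. Put

$$D=\{\gamma-v:v\in V(S)\}.$$

This is a nonempty set of positive multiples of $g$. For every $d\in D$ and every index $j$ occurring in a step, there is a point $x$, good for $S$, such that

$$\pi x=\gamma-d\qquad\text{and}\qquad x_j=1.\tag{6}$$

Choose a step $(j^*,l^*)$ of slope $\theta$, and let $p$ be its length. If $d\in D$ and $d\ge p$, take a point as in (6) that selects $j^*$, and replace $j^*$ by $l^*$. The value of $\pi x$ rises by $p$ and remains at most $\gamma$, while $ax+\theta(\gamma-\pi x)$ is unchanged. The new point is good. Therefore,

$$d\in D,\quad d\ge p\quad\Longrightarrow\quad d-p\in D.\tag{7}$$

Next, let $(j,l)$ be any step, of length $q$. Take a point as in (6) that selects $l$, and replace $l$ by $j$. The quantity $ax+\theta(\gamma-\pi x)$ changes by $\theta q-(a_l-a_j)\le0$, so the new point is good. Its value $\gamma-d-q$ is at least $\beta-2K+3$ if $d+q\le2K-2$. Therefore,

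$$d\in D,\quad d+q\le2K-2\quad\Longrightarrow\quad d+q\in D.\tag{8}$$

We finish with a periodicity argument like that of Fine and Wilf [13]. By (7), the set $D_0=D\cap\{0,\dots,p-1\}$ is nonempty. If $d\in D_0$ and $q\ne p$ is the length of a step, then $d+q\le p+q-1\le2K-2$. By (8) and (7), the remainder of $d+q$ modulo $p$ belongs to $D_0$. The same is trivially true when $q=p$.

Thus $D_0$, viewed as a subset of $\mathbb Z/p\mathbb Z$, is invariant under the subgroup generated by the lengths. This subgroup consists of the multiples of $g$. Since $D_0$ contains a multiple of $g$, it contains $0$. This contradicts the positivity of the elements of $D$. □

**Proof of Theorem 1:** Let $G=\lfloor\max\{\pi x:x\in P\}\rfloor-\beta$. If $G\le0$, then $\pi x<\beta+1$ already holds on $P$. Assume that $G\ge1$. Then $N$ has a step, and Lemma 2 gives $G\le K-1$. In particular, $K\ge2$.

Put $U=\beta+G+1$, so that $\pi x<U$ on $P$. We claim that, for $h=1,\dots,G$ and every restriction $S$,

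$$\pi x<U-h\quad\text{on}\quad P_S^{(\varphi(S)+2h-1)}.\tag{9}$$

We use induction on $h$ and, for fixed $h$, on $|S|$. If $S$ is closed, (9) follows from Lemma 3 because $U-h\ge\beta+1$.

Let $S$ be open, and choose $j$ as in Lemma 4(c). Put $k=\varphi(S)+2h-2$, which is at least 1 by Lemma 4(a). We check the three hypotheses of Lemma 1 for $R=P_S$ and $\ell=U-h$.

(i) We have $\pi x<U-h+1$ on $P_S^{(k-1)}$. For $h=1$ this follows from the choice of $U$, and for $h\ge2$ it is (9) for $h-1$. Rounding gives $\pi x\le U-h$ on $P_S^{(k)}$.

(ii) The face $x_j=1$ is $P_{S[j]}$. Since $|S[j]|<|S|$ and $\varphi(S[j])+2h-1\le k$, we have $\pi x<U-h$ on $P_{S[j]}^{(k)}$.

(iii) The face $x_j=0$ is $P_{S-\{j\}}$. By Lemma 4(b), $\varphi(S-\{j\})+2h-1\le k+1$. Hence $\pi x<U-h$ on $P_{S-\{j\}}^{(k+1)}$.

Lemma 1 now yields (9). Taking $S=N$ and $h=G$, and using (5), we obtain $\pi x<\beta+1$ after at most

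$$(2K-2)+2G-1\le4K-5$$

rounds. □

*Remark 1.* For $G\ge1$, the proof gives the finer rank bound $2K+2G-2$. Also, if all facets of GUBKP other than $x_j\ge0$ can be written with coefficients in $\{0,\dots,K\}$, then $P^{(\rho(K))}=\mathrm{GUBKP}$. For fixed $K$, this replaces the $O(n)$ bound of [11] by a constant on these polytopes.

## 4. Relationship with sequential lifting

In this section and the next two, we work with KP. Let $C$ be a minimal cover. Put $\beta=|C|-1$, $L=C$, and $\pi_j=1$ for $j\in C$. Sequential lifting repeatedly chooses $t\notin L$, assigns it the coefficient

$$\pi_t^L=\beta-\max\Big\{\sum_{j\in L}\pi_jx_j:\ \sum_{j\in L}a_jx_j\le a_0-a_t,\ \ x\text{ binary}\Big\},\tag{10}$$

and adds it to $L$. All coefficients lie in $\{0,\dots,\beta\}$, and the final inequality defines a facet of KP [2, 16].

We now define the corresponding S-K process of *depth* $k\ge1$. Write

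$$P^{(k-1)}=\{x\in[0,1]^n:Bx\le b\},$$

and let $B_j$ denote column $j$ of $B$. Choose $\epsilon>0$ so that the coordinates of each vertex of $P^{(k-1)}$ have a common denominator at most $1/\epsilon$. Then, for integral $c$ and $\delta$ and every face $F$ of $P^{(k-1)}$,

$$cx<\delta\ \text{ on }F\quad\Longrightarrow\quad cx\le\delta-\epsilon\ \text{ on }F.\tag{11}$$

In place of (10), the process sets $\pi_t=\lfloor\alpha\rfloor$, where $\alpha$ is the optimal value of the following problem.

$$\begin{aligned}\text{LIFT}(k):\ \text{Maximize}\quad&wB_t+u_t\\
\text{subject to}\quad&wb+\sum_{j\in L\cup\{t\}}u_j=\beta+1-\epsilon\\
&wB_j+u_j\ge\pi_j\quad\forall j\in L\\
&w\ge0,\quad u\ge0.\end{aligned}$$

For $k=1$, we take $Bx\le b$ to be the knapsack constraint, and any positive $\epsilon\le\min_j1/a_j$ is admissible. This is Problem SEP1S of [14], with the sum in its equality constraint taken over $L\cup\{t\}$, as in the dual used there.

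**Theorem 2.** *Let $K\ge1$ and $k\ge\rho(K)$, and fix a minimal cover $C$ and a lifting order. The process of depth $k$ returns the sequentially lifted facet in each of the following cases.*

(a) *No coefficient of that facet exceeds $K$. This always holds for $K=|C|-1$.*

(b) *The computed coefficients satisfy $\pi_t\le K$, except possibly at the last stage, and $u_t>0$ at optimality in every stage for which $\pi_t\ge K$.*

**Proof:** Consider a stage at which the coefficients on $L$ agree with sequential lifting and are at most $K$. We show that

$$\min\{K,\pi_t^L\}\le\pi_t\le\pi_t^L,\qquad\text{and}\qquad\pi_t=\pi_t^L\ \text{ if }u_t>0.\tag{12}$$

Both cases then follow by induction on the stages. In (b), note that (12) also gives $\pi_t=\pi_t^L$ when $\pi_t<K$.

Let $R$ be the face of $P^{(k-1)}$ on which all variables outside $L\cup\{t\}$ vanish. By duality, the optimal value of LIFT$(k)$ is the largest $\alpha$ for which

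$$\sum_{j\in L}\pi_jx_j+\alpha x_t\le\beta+1-\epsilon\quad\text{on }R.\tag{13}$$

Here, any slack in the right-hand side of the surrogate constraint can be absorbed into $u_t$.

The inequality $\sum_{j\in L}\pi_jx_j+\min\{K,\pi_t^L\}x_t\le\beta$ is valid for KP. By Theorem 1 and (11), the value $\min\{K,\pi_t^L\}$ is admissible for $\alpha$ in (13). On the other hand, an optimal solution of (10), extended by $x_t=1$, lies in $R$. Substituting it in (13) gives $\alpha<\pi_t^L+1$. This proves the first part of (12).

Suppose now that $u_t>0$ in an optimal solution. By the maximality of $\alpha$, some $x^*\in R$ satisfies (13) with equality. Then

$$\beta+1-\epsilon\le wBx^*+\sum_{j\in L\cup\{t\}}u_jx^*_j\le wb+\sum_{j\in L\cup\{t\}}u_j=\beta+1-\epsilon,$$

which forces $x_t^*=1$. The face $P\cap\{x_t=1\}$ is the relaxation of a knapsack constraint of capacity $a_0-a_t$. Its integer points satisfy $\sum_{j\in L}\pi_jx_j\le\beta-\pi_t^L$. Applying Theorem 1 to this face, and then (2) and (11), we get

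$$\sum_{j\in L}\pi_jx_j^*\le\beta-\pi_t^L+1-\epsilon.$$

Equality in (13) now gives $\alpha\ge\pi_t^L$, which completes the proof of (12). □

*Remark 2.* For $K=k=1$, case (b) contains Theorem 1 of [14]. It also shows that the multiplier condition of that theorem is unnecessary at stages with $\pi_t=0$. Case (a) shows that depth $\rho(|C|-1)$ suffices with neither of its two conditions.

## 5. Short explicit derivations

The proof of Theorem 1 may use many cuts in each round. In the following two cases, one cut per round is enough. We write $x(T)=\sum_{j\in T}x_j$, and similarly for other vectors.

**Proposition 3.** *An integral valid inequality $\pi x\le\beta$ for KP with $\pi\in\{0,1,2\}^n$ can be derived with at most two cuts. Hence its rank is at most 2.*

**Proof:** Assume that $\max_P\pi x\ge\beta+1$, since otherwise one cut suffices. Order the indices with $\pi_j>0$ by nondecreasing $a_j/\pi_j$, and let $J$ be the longest initial segment that fits. Since $\pi(J)\le\beta$, there is a next index $p$. Put $s=a_0-a(J)<a_p$. The linear programming optimum is $\pi(J)+\pi_ps/a_p$, so $\pi_p=2$ and $2s\ge a_p$.

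Let $z$ be the incidence vector of $J$, and let $T=J\cup\{j:\pi_j=2\}$. We have $a_j\le a_p$ on $J$ and $a_j\ge a_p$ on $T-J$. Hence, on $P$,

$$x(T)-|J|\le a(x-z)/a_p\le s/a_p<1.$$

This gives the first cut, $x(T)\le|J|$.

Surrogate the knapsack constraint and this cut with the respective multipliers $1/(s+1)$ and $2-a_p/(s+1)\ge0$. The result has the form $c(x-z)\le s/(s+1)$. We claim that $c_j\le\pi_j$ on $J$ and $c_j\ge\pi_j$ outside $J$. This is clear if $\pi_j=0$, and it follows by comparing $a_j$ with $a_p$ if $\pi_j=2$.

For the remaining indices, note that $\pi(J)=\beta$, because $\pi(J)+2>\beta+1$. If $\pi_j=1$ and $j\notin J$, then $J\cup\{j\}$ does not fit. Thus $a_j\ge s+1$ and $c_j\ge1$. If $\pi_j=1$ and $j\in J$, then $(J-\{j\})\cup\{p\}$ does not fit. Thus $a_j\le a_p-s-1$ and $c_j\le1$.

Consequently, $\pi x-\beta=\pi(x-z)\le c(x-z)<1$ at every point of $P$ satisfying the first cut. A second rounding completes the derivation. □

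Next, let $C=\{1,\dots,r\}$ be a minimal cover with $a_1\ge\dots\ge a_r$, and put $\lambda=a(C)-a_0$. Define $\mu(h)=a_1+\dots+a_h$ for $h=0,\dots,r$. Extend $\mu$ linearly between these integers and as a constant beyond $r$. Then $\mu$ is nondecreasing and concave.

**Proposition 4.** *Let $\pi_j=1$ on $C$ and $\pi_j\in\{0,\dots,r-1\}$ outside $C$, and put $K=\max_j\pi_j$. Suppose that*

$$\sum_{j\notin C}\max\{0,\ \mu(\pi_j)-a_j\}<\lambda.\tag{14}$$

*Then, for $k=1,\dots,K$, the inequality*

$$\sum_{j\in N}\min\{\pi_j,k\}\,x_j\le r-1\tag{15}$$

*follows by one rounding from $P$ and, if $k\ge2$, the preceding inequality (15). Hence $\pi x\le r-1$ has rank at most $K$.*

**Proof:** Suppose that $x\in P$ satisfies the preceding inequality, if there is one, and that the left-hand side of (15) is at least $r$. Put

$$\tau=\sum_{j\notin C}\min\{\pi_j,k\}x_j\ge r-x(C).$$

If $k\ge2$, comparison with the preceding inequality gives $\sum_{j:\pi_j\ge k}x_j\ge1$. Thus $\tau\ge k$, and concavity gives $\tau\mu(k)/k\ge\mu(\tau)$. For $k=1$, the latter inequality holds for all $\tau\ge0$. By (14) and concavity,

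$$\sum_{j\notin C}a_jx_j>\sum_{j\notin C}\mu(\min\{\pi_j,k\})x_j-\lambda\ge\frac{\mu(k)}k\,\tau-\lambda\ge\mu(\tau)-\lambda.$$

Also,

$$\sum_{j\in C}a_jx_j\ge a(C)-\mu(r-x(C))\ge a(C)-\mu(\tau).$$

Adding these inequalities gives $ax>a_0$, a contradiction. □

*Remark 3.* Condition (14) holds for the lifted cover inequalities of Balas [1], in which $\pi_j$ is the largest integer $h$ with $\mu(h)\le a_j$.

*Example 1.* Take the constraint $3x_1+x_2+x_3+x_4+4x_5\le5$ and the cover $C=\{1,2,3,4\}$. Sequential lifting gives

$$x_1+x_2+x_3+x_4+2x_5\le3.$$

The left-hand side equals 4 at $(0,1,1,1,\tfrac12)\in P$, so the process of [14] cannot produce this facet. Use the multiplier $1/3$ on the knapsack constraint and $2/3$ on the bounds of $x_2,x_3,x_4$. Rounding gives $x(N)\le3$. Now use $1/3$ on the knapsack constraint and $2/3$ on this cut. We obtain

$$\tfrac53x_1+x_2+x_3+x_4+2x_5\le\tfrac{11}3,$$

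which rounds to the facet.

## 6. Facets that require many rounds

For integers $d\ge K\ge2$, put $m=K+d$ and $A=2Kd$, and consider the knapsack constraint

$$\sum_{j=1}^mx_j+(A-K+1)x_{m+1}+Ax_{m+2}\le A+d.\tag{16}$$

The set $C=\{1,\dots,m+1\}$ exceeds the capacity by 1, so it is a minimal cover. When $x_{m+2}=1$, the largest number of its items that fit is $d$. Sequential lifting therefore gives the facet

$$\sum_{j=1}^{m+1}x_j+Kx_{m+2}\le m.\tag{17}$$

The proof below uses a scaling idea of Bienstock and Zuckerberg [4], which Faenza et al. [12] applied to a similar instance.

**Theorem 5.** *The rank of (17) for the relaxation of (16) is at least $Kd/(d+2K)$ and at most $K$. For $d=2K^2$, it is exactly $K$.*

**Proof:** Since $\mu(K)=A$, the upper bound follows from Proposition 4.

For the lower bound, (2) allows us to work on the face $x_{m+1}=0$. Substitute $y_0=1-x_{m+2}$ and $y_j=1-x_j$ for $j=1,\dots,m$. The face becomes

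$$R=\Big\{y\in[0,1]^{m+1}:\ Ay_0+\sum_{j=1}^my_j\ge K\Big\},$$

and (17) becomes

$$Ky_0+\sum_{j=1}^my_j\ge K.\tag{18}$$

The set $R$ is closed under increasing coordinates within the cube. For such a polytope, a cut $cy\ge\delta$ with $c_j<0$ is the sum of a multiple of $-y_j\ge-1$ and the cut obtained by replacing $c_j$ with zero. Hence only cuts with $c\ge0$ are needed, and the closure is again closed upward. By induction, this applies in every round.

Let $y^0=(1/(2d),0,\dots,0)\in R$, and let $y^k=(k/d,\dots,k/d)$ for $1\le k\le K$. We show by induction that $y^k\in R^{(k)}$. Since $y^k\ge y^{k-1}$, we have $y^k\in R^{(k-1)}$. Let $c\ge0$ be integral, and let $\delta=\lceil\min\{cy:y\in R^{(k-1)}\}\rceil$. We must show that $cy^k\ge\delta$, and may assume that $\delta\ge1$.

Suppose that $\delta\le k$. The incidence vector of any $K$ indices in $\{1,\dots,m\}$ is an integer point of $R$, and so satisfies $cy\ge\delta$. Hence at most $K-1$ of $c_1,\dots,c_m$ vanish. It follows that $cy^k\ge(d+1)k/d\ge\delta$.

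Suppose that $\delta\ge k+1$. Since $y^k\ge\frac{k+1}k\,y^{k-1}$ coordinatewise,

$$cy^k\ge\frac{k+1}k\,cy^{k-1}>\frac{k+1}k(\delta-1)\ge\delta.$$

This completes the induction. The point $y^0$ violates (18). For $k\ge1$, the left-hand side of (18) at $y^k$ is $k(d+2K)/d$, so $y^k$ violates (18) whenever $k<Kd/(d+2K)$. For $d=2K^2$, this threshold is $K^2/(K+1)>K-1$. □

*Remark 4.* Only the last coefficient of (17) exceeds 1. Thus, if the multiplier condition of [14] is dropped and its other condition is kept, no fixed depth reaches all the corresponding facets.

*Remark 5.* Taking $d=2K$ gives $n=3K+2$ and rank at least $(n-2)/6$. Together with Theorem 1, this shows that the largest rank of a sequentially lifted minimal cover facet in at most $n$ variables is $\Theta(n)$.

## 7. Conclusion

For zero-one and multiple choice knapsack polytopes, the largest rank of an integral valid inequality with coefficients in $\{0,\dots,K\}$ lies between $K$ and $\max\{1,4K-4\}$. The lower bound is attained by lifted cover facets, and the upper bound makes every sequentially lifted minimal cover facet accessible to recursive surrogate analysis.

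Two questions remain. The first is whether the exact value is always $K$, as it is in the cases of Section 5. The second concerns running time. Theorems 1 and 2 bound the number of rounds, and we do not claim that LIFT$(k)$ can be solved in polynomial time for $k>1$. It would be useful to find further classes of facets with derivations as short as those of Propositions 3 and 4.

## References

1. E. Balas, "Facets of the knapsack polytope," Mathematical Programming, vol. 8, pp. 146–164, 1975.
2. E. Balas and E. Zemel, "Facets of the knapsack polytope from minimal covers," SIAM Journal on Applied Mathematics, vol. 34, pp. 119–148, 1978.
3. Y. Benchetrit, S. Fiorini, T. Huynh, and S. Weltge, "Characterizing polytopes in the 0/1-cube with bounded Chvátal-Gomory rank," arXiv:1611.06593, 2016.
4. D. Bienstock and M. Zuckerberg, "Approximate fixed-rank closures of covering problems," Mathematical Programming, vol. 105, pp. 9–27, 2006.
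5. V. Chvátal, "Edmonds polytopes and a hierarchy of combinatorial problems," Discrete Mathematics, vol. 4, pp. 305–337, 1973.
6. W. Cook, C.R. Coullard, and Gy. Turán, "On the complexity of cutting-plane proofs," Discrete Applied Mathematics, vol. 18, pp. 25–38, 1987.
7. A. Del Pia, "A quadratic upper bound on the Chvátal rank of polytopes in the 0/1-cube," arXiv:2609.32210, 2026.
8. B.L. Dietrich and L.F. Escudero, "Obtaining clique, cover and coefficient reduction inequalities as Chvátal-Gomory inequalities and Gomory fractional cuts," European Journal of Operational Research, vol. 73, pp. 539–546, 1994.
9. A. Ehrenfeucht and D. Haussler, "Learning decision trees from random examples," Information and Computation, vol. 82, pp. 231–246, 1989.
10. F. Eisenbrand, S. Fiorini, L. Rohwedder, and J. Wei, "Polyhedral extended formulations that approximate the Gomory closure for packing problems," arXiv:2607.09222, 2026.
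11. F. Eisenbrand and A.S. Schulz, "Bounds on the Chvátal rank of polytopes in the 0/1-cube," Combinatorica, vol. 23, pp. 245–261, 2003.
12. Y. Faenza, I. Malinović, M. Mastrolilli, and O. Svensson, "On bounded pitch inequalities for the min-knapsack polytope," arXiv:1801.08850, 2018.
13. N.J. Fine and H.S. Wilf, "Uniqueness theorems for periodic functions," Proceedings of the American Mathematical Society, vol. 16, pp. 109–114, 1965.
14. F. Glover, H.D. Sherali, and Y. Lee, "Generating cuts from surrogate constraint analysis for zero-one and multiple choice programming," Computational Optimization and Applications, vol. 8, pp. 151–172, 1997.
15. G. Maggiorano, S. Gualandi, P. Avella, and M. Mele, "Enhancing the separation of rank-1 Chvátal-Gomory cuts from knapsack sets," Optimization Online, April 2026.
16. M.W. Padberg, "A note on zero-one programming," Operations Research, vol. 23, pp. 833–837, 1975.
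17. T. Rothvoß and L. Sanità, "0/1 polytopes with quadratic Chvátal rank," arXiv:1204.4753, 2012.
18. A. Schrijver, Theory of Linear and Integer Programming, John Wiley & Sons: Chichester, 1986.
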